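# Eigenvector Survival for a Doubly Sparse Spiked Wigner Model with Subcritical Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubly sparse spiked Wigner model of Dumitriu, Flynn and Wang, with Gaussian nonzero entries, when the noise has $nq\ll\log n$ entries per row. The top eigenvector then finds the spike only once $\theta^2nq$ exceeds $2\log n$. We ask when *any* eigenvector does. For a spike of polynomial support size and $nq=(\log n)^{\gamma+o(1)}$, we prove a sharp threshold at
$$\theta^2nq=\log(np)+\Big(2-\frac1\gamma\Big)_+\log\frac1p .$$
Above it, one eigenvector has overlap tending to one with the spike, although as many as $n^{1-o(1)}/\sqrt{np}$ noise eigenvalues may lie above its eigenvalue. Below it, every eigenvector has vanishing overlap. The threshold changes form at $nq=\sqrt{\log n}$, where tunnelling to distant localized states overtakes resonance on the support of the spike. The same estimates give a sharp localization transition for the resolvent of the noise alone.

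## 1 Introduction

### 1.1 Random Matrix Model

Dumitriu, Flynn and Wang [DFW26a, DFW26b] introduced the matrix
$$X=\frac{\theta}{np}vv^T+\frac1{\sqrt{nq}}W\odot A .$$
A fraction $p$ of the coordinates of the spike $v$ is nonzero, and the mask $A$ keeps a fraction $q$ of the entries of the Wigner matrix $W$. In [DFW26b] they chart the pairs $(p,q)$ for which principal component analysis (PCA) and three other algorithms recover $v$.

### 1.2 The Spectral Approach

**Supercritical noise.** For $nq\gg\log n$ and $np\to\infty$, the transition of Baik, Ben Arous and Péché [BBP05] holds at $\theta=1$ [DFW26a]. Neither sparsity enters the threshold.

**Subcritical noise.** For $nq\ll\log n$, rare heavy rows give the noise its own outliers. Section 5.1 of [DFW26a] therefore expects no transition of this kind. For spikes of polynomial support size, [DFW26b] covers this regime only by identical search, which needs a Rademacher spike. Adomaityte, Sicuro and Vivo [ASV25] analyze the top eigenvector by the replica method for noise of bounded degree.

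### 1.3 Beyond the Top Eigenvector

When the noise outliers overtake the spike, the spike may persist as an eigenvector further down the spectrum, or it may mix with the noise eigenvectors around it. This leads to our question:

> *For which spike and noise sparsities is the spike still close to some eigenvector of $X$?*

**Our Contribution.** Theorem 1 gives the sharp threshold for all $1\le nq\ll\log n$, and the position of the surviving eigenvector. Unlike the PCA threshold, it depends on both sparsities. The answer is decided by the far tails of the localized noise eigenvectors, which we bound from above and below with matching exponents. Theorem 2 applies these bounds to the noise alone.

**Related Works on Localization.** Alt, Ducatez and Knowles [ADK23] prove localization of the top $n^{\mu}$ eigenvectors, $\mu<1/24$, for unweighted Erdős–Rényi graphs. For mean degree of order $\log n$, Tarzia [Tar21] predicts a transition at index $n^{1/2}$ from Mott's criterion, which compares tunnelling amplitudes with level spacings. Our heuristic adapts his. With Gaussian weights, Theorem 2 proves a transition at index $n^{1/(2\gamma)}$ for all $\gamma\in(1/2,1]$. The mobility edge of [LL26] concerns the Anderson model on regular graphs at fixed energies.

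We use Wegner's estimate [Weg81], spectral averaging [SW86] and fractional moments [AM93]. Rescaling is a familiar substitute for a random potential in hopping models (see [KN03]). The splitting of the noise into heavy trees and a light remainder is in the spirit of [GN22]. The mechanism of Section 8 is the resonant delocalization of Aizenman and Warzel [AW13]; see [ASW15] for a diagonal matrix plus a flat rank-one term. We replace their second-moment method by a first-moment argument.

### 1.4 Notation

Write $k=np$, $d=nq$, $\ell=\log n$ and $\omega=\log\log n$. Eigenvalues are indexed in decreasing order. $H_U$ is the principal submatrix of $H$ on $U$, and $H_{UU'}$ is an off-diagonal block. Edges, degrees and distances refer to the graph of $A$ with loops ignored. Paths are self-avoiding, and $N_r(x,y)$ counts the paths of length $r$ from $x$ to $y$.

Constants $c,C>0$ may depend on all fixed parameters and may change between lines. Terms $o(1)$ are deterministic and uniform in vertices and path lengths. "With high probability" (w.h.p.) means with probability tending to one.

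## 2 Model Setup

### 2.1 The Spike

**Assumption 1 (Sparse Gaussian Spike).** $v=b\odot\tilde v$, with independent $b_x\sim\mathrm{Ber}(p)$ and $\tilde v_x\sim N(0,1)$. Moreover $k=n^{\kappa+o(1)}$ for some $\kappa\in(0,1)$.

Let $S=\operatorname{supp}v$ and $u=v/\|v\|$, with $u=0$ if $v=0$. Then $\mathbb E\,uu^T\preceq I/n$ and $\|v\|^2/k=1+O_P(k^{-1/2})$. Except with probability $e^{-ck}$, both $|S|$ and $\|v\|^2$ lie in $[k/2,2k]$.

### 2.2 The Noise

**Assumption 2 (Subcritical Gaussian Noise).** $W$ and $A$ are symmetric with independent upper-triangular entries: $W_{xy}\sim N(0,1)$ for $x\ne y$, $W_{xx}\sim N(0,2)$, and $A_{xy}\sim\mathrm{Ber}(q)$. Moreover $1\le d=o(\ell)$ and $d=\ell^{\gamma+o(1)}$ for some $\gamma\in[0,1]$.

### 2.3 The Model

**Assumption 3 (Signal Strength).** $v,W,A$ are independent, $\theta$ is bounded away from zero, and $\theta^2d/\ell\to a\in[0,\infty)$.

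We work with
$$M=\sqrt d\,X=H+\lambda uu^T,\qquad H=W\odot A,\qquad \lambda=\lambda_0\|v\|^2/k,\qquad\lambda_0=\theta\sqrt d,$$
and with $G(z)=(z-H)^{-1}$. Since $\mathbb E\|H\|_F^2\le2nd$, we have $\|Hu\|=O_P(\sqrt d)$. Every unit eigenpair $(E,\phi)$ of $M$ therefore satisfies
$$|E-\lambda|\,|\langle u,\phi\rangle|=|\langle Hu,\phi\rangle|\le\|Hu\|=o_P(\sqrt\ell).\tag{2.1}$$

### 2.4 The Task

Let $\mathcal O$ be the maximum of $\langle u,\phi\rangle^2$ over unit eigenvectors $\phi$ of $X$. The spike **survives** if $\mathcal O\to1$ in probability, and **dissolves** if $\mathcal O\to0$ in probability. These notions concern the eigenvectors of $X$ only. Estimators that inspect individual entries may succeed even when the spike dissolves.

## 3 Main Results

Define
$$\beta_*=\max(1,2\gamma),\qquad a_0=2-\frac2{\beta_*}=\Big(2-\frac1\gamma\Big)_+,\qquad a_*=\kappa+(1-\kappa)a_0 .$$

### 3.1 Survival and Dissolution

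**Theorem 1 (Sharp Threshold).** *Under Assumptions 1–3:*

1. *If $a<a_*$, the spike dissolves.*
2. *If $a>a_*$, the spike survives. The index $j_*$ of the aligned eigenvector satisfies $\log j_*/\log n\to(1-a/2)_+$ in probability.*
3. *The squared overlap of the top eigenvector tends in probability to $0$ if $a<2$ and to $1$ if $a>2$.*

**Theorem 2 (Transition for the Noise).** *Under Assumption 2, let $E>0$ be deterministic with $E^2/\ell\to a\in(0,\infty)$.*

1. *If $a>a_0$, then $E\|G(E)e_1\|\to1$ in probability.*
2. *If $a<a_0$, then $\|G(E)e_1\|\ge n^c$ w.h.p., for some $c>0$.*

The quantity $\|G(E)e_1\|^2$ is the one in the Simon–Wolff localization criterion. We will see that $H$ has $n^{1-a/2+o(1)}$ eigenvalues above $\sqrt{a\ell}$ for $0<a<2$. For $\gamma>1/2$, the transition thus occurs at index $n^{1/(2\gamma)+o(1)}$.

A bounded $\theta$ gives $a=0$, so the spike dissolves. At the edge of the subcritical regime, survival below the top does occur with constant $\theta$.

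**Corollary 3 (Constant Signal Strength).** *Fix $\kappa\in(0,1)$, $a\in(1,2)$ and $\nu>0$. Let $\theta$ be a sufficiently large constant, $np=n^\kappa$ and $nq=a\theta^{-2}\log n$. For large $n$, with probability at least $1-\nu$, an eigenvector of index at least $n^{1-a/2-\nu}$ has squared overlap at least $1-\nu$.*

### 3.2 Interpretation of Main Results

| Noise sparsity | Threshold for $\theta^2nq$ | Index $j_*$ near the threshold |
|---|---|---|
| $\gamma\le1/2$ | $\log(np)$ | $n/\sqrt{np}$ |
| $1/2<\gamma<1$ | $\log(np)+(2-1/\gamma)\log(1/p)$ | $\sqrt{np}\;p^{-1/(2\gamma)}$ |
| $\gamma=1$ | $\log n$ | $\sqrt n$ |

The following heuristic explains the table. A fraction $n^{-a/2}$ of the vertices carries a localized noise state with eigenvalue near $\lambda\asymp\sqrt\ell$. About $kd^r$ vertices lie at distance $r$ from $S$, and a state there couples to $u$ with strength $k^{-1/2}\lambda^{-r}$. The state resonates with the spike if its eigenvalue matches to that accuracy. So the expected number of resonances at distance $r$ is
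$$n^{-a/2}\sqrt k\,(d/\lambda)^r .$$
If $d\ll\lambda$, this is largest at $r=0$. If $d\gg\lambda$, it is largest at $kd^r=n$. Setting the maximum equal to one gives $a=a_*$.

## 4 Isolated Edges

An *isolated edge* is a two-vertex component $\{x,y\}$ without loops. It gives $H$ the eigenvector $\chi=(e_x+e_y)/\sqrt2$, with eigenvalue $W_{xy}$.

The number of isolated edges has mean $\binom n2q(1-q)^{2n-2}=n^{1-o(1)}$. One entry of $A$ changes it by at most two, so its variance is $O(nd)$ by the Efron–Stein inequality. Hence there are $n^{1-o(1)}$ isolated edges w.h.p. Their weights are independent Gaussians, so for fixed $a'\in(0,2)$,
$$H\text{ has at least }n^{1-a'/2-o(1)}\text{ eigenvalues above }\sqrt{a'\ell}\quad\text{w.h.p.}\tag{4.1}$$

**Lemma 4.** *If $a<\kappa$, the spike dissolves.*

**Proof.** Fix $a'\in(a,\kappa)$ and $\epsilon=(\kappa-a')/4$. By (2.1), eigenvectors with $|E|>\sqrt{a'\ell}$ have vanishing overlap.

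Cover $[-\sqrt{a'\ell},\sqrt{a'\ell}]$ by intervals of length $n^{-\kappa/2-\epsilon}$, and fix one of them. Given $A$, each isolated edge independently has its weight in this interval and $|v_x+v_y|\ge1$ with probability at least $p\,n^{-\kappa/2-\epsilon-a'/2-o(1)}=n^{-1+\epsilon-o(1)}$. By a union bound, w.h.p. every interval contains the weight of such an edge.

For an eigenpair $(E,\phi)$ of $M$, take an edge from the interval containing $E$. Then
$$(E-W_{xy})\langle\chi,\phi\rangle=\lambda\langle\chi,u\rangle\langle u,\phi\rangle,\qquad|\langle\chi,u\rangle|\ge\frac1{2\sqrt k}.$$
Thus $|\langle u,\phi\rangle|\le n^{-\epsilon+o(1)}$. ∎

## 5 The Tail of the Noise Spectrum

### 5.1 Paths

**Lemma 5.** *W.h.p. the following hold.*

*(a) All degrees are $o(\ell)$, and $\max_x|H_{xx}|\le\ell^{1/4}$.*

*(b) Any $j\le2\ell$ vertices span at most $2j$ edges.*

*(c) For all $x$ and $r$, $\sum_yN_r(x,y)\le n^{o(1)}\ell^{(\gamma+o(1))r}$.*

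*(d) Every path of length $r$ satisfies $\prod_eH_e^2\le n^{o(1)}(C\omega)^r$.*

**Proof.** For fixed $\epsilon>0$, a degree exceeds $\epsilon\ell$ with probability at most $(ed/\epsilon\ell)^{\epsilon\ell}\le n^{-2}$. The expected number of diagonal entries violating (a) is at most $2de^{-\sqrt\ell/4}$. The failure probability in (b) is at most $\sum_jn^j(ejq/4)^{2j}=o(1)$.

The expected number of paths $x_0,\dots,x_r$ is at most $nd^r$. Given that a path is present, $\sum_{i<r}\deg x_i$ is dominated by $2r+2\,\mathrm{Bin}(rn,q)$, and $\sum_eH_e^2$ has law $\chi^2_r$. Chernoff and union bounds show that w.h.p. all paths satisfy
$$\sum_{i<r}\deg x_i\le C(\ell+rd),\qquad\sum_eH_e^2\le C(\ell+r\omega).$$
Simple random walk follows a given path with probability $\prod_{i<r}(\deg x_i)^{-1}$. So the number of paths of length $r$ from $x$ is at most the largest value of $\prod_{i<r}\deg x_i$. Both (c) and (d) now follow from the arithmetic–geometric mean inequality and $(y+\ell/r)^r\le n^{1/\omega}(y+\omega)^r$. ∎

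### 5.2 Hubs

The matrix $H$ has no random potential over which to average, so we extract one. Let $\rho_x$ be i.i.d. uniform on $[1,1+1/\ell]$ and independent of everything else. Set
$$\tilde H_{xy}=H_{xy}/(\rho_x\rho_y).$$
This leaves $H$ unchanged. We will condition on $\tilde H$ and average over $\rho$. The signs of the entries remain independent and uniform given $(|\tilde H|,\rho)$.

From now on $a>0$. For a fixed $\epsilon\in(0,a/4)$, put
$$\sigma=n^{-a/2+2\epsilon},\qquad\mathcal T=\{x\in\mathbb R:x^2\ge(a-\epsilon)\ell\}.$$

**Lemma 6 (Hubs).** *There are a constant $L$, a set $\mathcal V$ of "hubs" determined by $|\tilde H|$, and a high-probability event $\Omega$ determined by $\tilde H$, with the following properties. Write $B=[n]\setminus\mathcal V$.*

*(i) On $\Omega$, the degree bound and parts (c), (d) of Lemma 5 hold, and*
$$\|H\|\le2\sqrt\ell,\qquad\|H_B\|^2\le(a-2\epsilon)\ell .$$
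*Moreover, no connected set of at most $\ell/\omega$ vertices contains $L$ hubs.*

*(ii) Condition on any $A$ satisfying the degree bound. Each vertex is a hub with probability at most $\sigma$. For each $f\ge0$ determined by $A$, with probability at least $1-n^{-2}$,*
$$\sum_{h\in\mathcal V}f(h)\le2\sigma\sum_xf(x)+n^{o(1)}\max_xf(x).\tag{5.1}$$

**Proof.** Fix $\delta>0$ with $45\sqrt\delta<\min(\sqrt{a-2\epsilon}-\sqrt{a-3\epsilon},\,2-\sqrt3)$, and let $L=\lceil16/\delta\rceil$. For $T\subset[n]$, let $m(T)$ be the sum of $\tilde H_e^2$ over the edges meeting $T$.

Call $x$ *heavy* if $m(\{x\})>\delta\ell$. Call $T\ni x$ a *cluster at $x$* if $|T|\le L$ and $T$ lies within distance $2L$ of $x$. A *hub* is a heavy vertex that has a cluster with $m(T)>(a-3\epsilon)\ell$.

*Part (ii).* For $|T|\le L$, $m(T)$ is dominated by a $\chi^2$ variable with $o(\ell)$ degrees of freedom. So for fixed $y>0$,
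$$\mathbb P(m(T)>y\ell\mid A)\le n^{-y/2+o(1)}.\tag{5.2}$$
Each vertex has $n^{o(1)}$ clusters, which gives the bound $\sigma$.

Split the vertices into $n^{o(1)}$ classes with pairwise distances above $4L+2$. Within a class the hub events are independent. By Chernoff's bound, the sum of $f$ over the hubs of a class is at most $2\sigma\sum_{\rm class}f+3\ell\max f$, except with probability $n^{-3}$. Summing over the classes gives (5.1).

*Part (i).* There are at most $2n^3$ connected sets of size at most $\ell/\omega$, since each is traced by a walk around a spanning tree. Any $L$ heavy vertices have $m(T)>L\delta\ell/2\ge8\ell$. By (5.2), w.h.p. no such connected set contains $L$ heavy vertices.

Two further properties hold w.h.p. by (5.2). Every cluster has $m(T)\le3\ell$. No heavy vertex lies on a cycle of length at most $2L$, because the expected number of these cycles is $n^{o(1)}$.

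Split $\tilde H$ into its diagonal, the edges meeting a heavy vertex, and the remaining *light* edges. The diagonal has norm at most $\ell^{1/4}$. The light part has norm at most $45\sqrt{\delta\ell}$ w.h.p., by Lemma 13 in the Appendix.

Consider a component of the heavy part, with set $T$ of heavy vertices. Each of its edges meets $T$. Hence $|T|<L$, the set $T$ is a cluster at each of its points, and the component is a tree. A weighted tree has symmetric spectrum, so its squared norm is at most half its squared Frobenius norm, which is $m(T)\le3\ell$. If $m(T)>(a-3\epsilon)\ell$, then $T\subset\mathcal V$ and the component has no edge inside $B$.

Adding the three parts bounds $\|\tilde H\|$ and $\|\tilde H_B\|$. Passing to $H$ costs a factor at most $(1+1/\ell)^2$, whatever the value of $\rho$. So we may define $\Omega$ by the corresponding bounds for $\tilde H$. ∎

### 5.3 A Wegner Estimate

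Let $(E_j,\phi_j)$ denote the eigenpairs of $H$.

**Lemma 7.** *On $\Omega$, for $|E|\ge1$, the variable $E\rho_h^{-2}$ has density at most $C\ell$ given $\tilde H$ and $(\rho_x)_{x\ne h}$. For every interval $I\subset\mathcal T$,*
$$\mathbb E\big[\mathbf 1_\Omega\,\#\{j:E_j\in I\}\big]\le C\ell\,\sigma n\,|I|.$$

**Proof.** The conditional density of $\rho_h$ is proportional to
$$\rho^{\deg h+2A_{hh}}\exp\Big(-\tfrac12\rho^2\sum_{y\ne h}\rho_y^2\tilde H_{hy}^2-\tfrac14\rho^4\tilde H_{hh}^2\Big).$$
Its logarithmic derivative is $O(\ell)$ on an interval of length $1/\ell$. This gives the first claim.

If $E_j\in\mathcal T$, then $(\phi_j)_B=(E_j-H_B)^{-1}H_{B\mathcal V}(\phi_j)_{\mathcal V}$, so $\|(\phi_j)_{\mathcal V}\|\ge c$. For $I=[E-\eta,E+\eta]$ and $z=E+i\eta$, the count is therefore at most $C\eta\sum_{h\in\mathcal V}|\operatorname{Im}G_{hh}(z)|$.

Schur's formula gives $G_{hh}=(z-\rho_h^2\Sigma)^{-1}$, where $\Sigma$ is determined by $\tilde H$ and $(\rho_x)_{x\ne h}$, and $\operatorname{Im}\Sigma\le0$. With $\Gamma=\eta+|\operatorname{Im}\Sigma|$,
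$$|\operatorname{Im}G_{hh}|\le\frac{2\Gamma}{(E\rho_h^{-2}-\operatorname{Re}\Sigma)^2+\Gamma^2}.$$
The conditional mean of the right side is at most $C\ell$. Finally, $\mathbb E[\mathbf 1_\Omega|\mathcal V|]\le\sigma n$. ∎

## 6 Reduction to a Fixed Energy

Let $\mu$ be the spectral measure of $u$ under $M$, so that $\mathcal O$ is its largest atom. An eigenvector $\phi$ with eigenvalue $E\notin\operatorname{spec}H$ equals $\lambda\langle u,\phi\rangle G(E)u$. Hence
$$\mu(\{E\})=\big(\lambda\|G(E)u\|\big)^{-2}.\tag{6.1}$$

Call a deterministic sequence $E>0$ *admissible* if $E^2/\ell\to a$. For such $E$, all principal submatrices of $E-H$ are almost surely invertible, since their determinants are nonzero polynomials in the weights.

**Lemma 8 (Transfer).** *Let $a\ge\kappa$. Let a random Borel set $Z\subset\mathbb R$ and a high-probability event $\Omega'$ be determined by $(H,\rho,u)$. Suppose that, for some $c>0$ and every admissible $E$, $\mathbb P(\Omega',E\in Z)\le n^{-c}$ for large $n$. Then $\mu(Z\cup\operatorname{spec}H)\to0$ in probability.*

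**Proof.** Fix $0<\zeta<\min(c,\kappa/2)$ and $\eta=k^{-1/2}n^\zeta$. Apply Section 5 with $\epsilon=\zeta/5$, so that $\sigma\le\eta\,n^{-3\zeta/5+o(1)}$.

*Step 1: $\mu$ concentrates on a deterministic interval of length $2\eta$.* Put
$$f_z(x)=\frac{\mathbf 1_{x\notin\mathcal T}}{z-x},\qquad g_0(z)=\frac1n\mathbb E\operatorname{tr}f_z(H).$$
The mean eigenvalue distribution of $H$ has second moment at most $2d=o(\ell)$. Hence $g_0(z)=(1+o(1))/z$ and $g_0'(z)=-(1+o(1))/z^2$, uniformly for $z/\lambda_0$ in a fixed neighbourhood of $1$. So there is a real $E_*=(1+o(1))\lambda_0$ with $1/g_0(E_*)=\lambda_0$. At $z=E_*+i\eta$ we have $1/g_0(z)=\lambda_0+i\eta+o(\eta)$.

We compare $F(z)=\langle u,G(z)u\rangle$ with $g_0(z)$.

- Changing a row and column of $H$ changes $\operatorname{tr}f_z(H)$ by $O(1)$, by interlacing and the bounded variation of $f_z$. The Efron–Stein inequality gives $\frac1n\operatorname{tr}f_z(H)=g_0(z)+O_P(n^{-1/2})$.
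- By Lemma 7, the eigenvalues in $\mathcal T$ contribute $O_P(\ell^2\sigma)$ to $\frac1n\operatorname{tr}G(z)$ and $O_P(\ell\sigma/\eta)$ to $\frac1n\|G(z)\|_F^2$.
- Given $H$, the variable $v^TG(z)v/k$ has mean $\frac1n\operatorname{tr}G(z)$. Its variance is at most $3p\|G(z)\|_F^2/k^2=O_P(1/k)$.

Together these give $F(z)=g_0(z)+O_P(\eta n^{-\zeta/2})$. Also $\lambda=\lambda_0+o_P(\eta)$. The rank-one formula now yields
$$\int\frac{d\mu(x)}{z-x}=\frac1{1/F(z)-\lambda}=\frac{1+o_P(1)}{i\eta}.$$
Taking imaginary parts, $\int\eta^2/(\eta^2+(x-E_*)^2)\,d\mu\to1$. Hence $\mu(J)\to1$ for $J=[E_*-\eta,E_*+\eta]$.

*Step 2: averaging over $\lambda$.* The spectral averaging formula [SW86] states that $\int_{\mathbb R}\mu_\lambda(Y)\,d\lambda=|Y|$ for Borel $Y$, where $\mu_\lambda$ is the spectral measure of the unit vector $u$ under $H+\lambda uu^T$. Given $(H,\rho,u)$, the variable $\lambda$ has the law of $\lambda_0\chi^2_{|S|}/k$. Its density is at most $C\sqrt k$ when $|S|\ge k/2$. So $\mu(\operatorname{spec}H)=0$ almost surely, and
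$$\mathbb E\big[\mu(Z\cap J);\ \Omega',\,|S|\ge k/2\big]\le C\sqrt k\int_J\mathbb P(\Omega',E\in Z)\,dE\le Cn^{\zeta-c}.$$
The last bound is uniform on $J$ because every sequence of energies in $J$ is admissible. ∎

To prove both theorems at once, Sections 7 and 8 allow two *sources* $v$. One is the spike. The other is the *point source* $v=u=e_o$, where $o$ is an independent uniform vertex. For the point source we set $k=1$, $p=1/n$, $\kappa=0$ and $a_*=a_0$. For both sources, any deterministic $K\in\mathbb R^n$ and $0<\beta\le2$ satisfy
$$\mathbb E|\langle K,v\rangle|^\beta\le p\sum_y|K_y|^\beta.\tag{6.2}$$
For the spike, this follows by conditioning on $b$ and using $(\sum b_yK_y^2)^{\beta/2}\le\sum b_y|K_y|^\beta$.

## 7 Survival

### 7.1 Main Result

**Proposition 9.** *Let $a>a_*$ and $\nu>0$. For either source there are $c>0$ and a high-probability event $\Omega'$, determined by $(H,\rho,u)$, such that for every admissible $E$ and large $n$,*
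$$\mathbb P\big(\Omega',\ E\|G(E)u\|>1+\nu\big)\le n^{-c}.$$

We take $\Omega'=\Omega\cap\{\|Hu\|^2+\|H_Bu_B\|^2\le\sqrt{d\ell}\}$, with $\epsilon$ chosen below. This event has high probability, since both squared norms have mean at most $2d$.

### 7.2 Proof for $a>1$

Choose $\epsilon$ with $\sigma\le n^{-1/2-c}$. Split $G(E)=G_{\rm bulk}+G_{\rm tail}$, where $G_{\rm tail}$ collects the eigenvalues in $\mathcal T$. Since $EG_{\rm bulk}-G_{\rm bulk}H$ is a projection,
$$E\|G_{\rm bulk}u\|\le1+C\|Hu\|/\sqrt\ell=1+o(1)\quad\text{on }\Omega'.$$

Given $H$, the mean of $\|G_{\rm tail}u\|^2$ is at most $\frac1n\sum_{E_j\in\mathcal T}(E-E_j)^{-2}$. We apply Lemma 7 twice on $\Omega$. The probability of an eigenvalue within $n^{-1/2}$ of $E$ is $O(\ell\sigma\sqrt n)$. The expected contribution of all other eigenvalues is also $O(\ell\sigma\sqrt n)$. Markov's inequality concludes the proof. ∎

### 7.3 Proof for $a_*<a\le1$

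Here $\gamma<1$. Choose $\beta\in(\beta_*,2)$, $s\in(0,1)$ and $\epsilon>0$ so that $t=p^{1/\beta}k^{-1/2}$ satisfies
$$\sigma n\,t^s\le n^{-c}.\tag{7.1}$$
This is possible because the exponent of $n$ on the left equals $(a_*-a)/2$ at $(\beta,s,\epsilon)=(\beta_*,1,0)$. Note that $t\ge n^{-1/\beta}$. Write $G^0=(E-H_B)^{-1}$, so that $\|G^0\|\le C/\sqrt\ell$ on $\Omega$.

*Step 1: decay away from the hubs.* Fix $\xi>0$ with $(1-\xi)\beta/2>\gamma+2\xi$. Define
$$Q(x,y)=\sum_{r\ge0}N_r(x,y)\,\ell^{-(1-\xi)r},\qquad\Phi(x,y)=\sum_{x',y'}Q(x',y')^{1/2},$$
where $x'$ and $y'$ range over the vertices within distance one of $x$ and $y$ respectively. Both functions are determined by $A$, and $\Phi(x,y)\ge1$ when $\operatorname{dist}(x,y)\le1$. Since $\beta/2\le1$, Lemma 5(c) and the degree bound give
$$\sum_y\ell^{\xi\operatorname{dist}(x,y)}\Phi(x,y)^\beta\le n^{o(1)}\quad\text{on }\Omega,\tag{7.2}$$
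where the sum runs over the component of $x$.

We claim that on $\Omega$, except with probability $n^{-2}$,
$$|G^0_{xy}|\le n^{o(1)}Q(x,y)^{1/2}\quad\text{for all }x,y\in B.\tag{7.3}$$
Condition on $(|\tilde H|,\rho)$. For $U\subset B$, let $g^U=(E-H_U)^{-1}$ if $\|H_U\|^2\le(a-2\epsilon)\ell$, and $g^U=0$ otherwise. The norm condition passes to subsets of $U$. So for $x\ne y$, Schur's formula gives
$$|g^U_{xy}|\le\frac C{\sqrt\ell}\Big|\sum_{z\in U\setminus x}H_{xz}\,g^{U\setminus x}_{zy}\Big|.$$
The signs in row $x$ are independent of $g^{U\setminus x}$. By the Khintchine and Minkowski inequalities,
$$\|g^U_{xy}\|_{L^\omega}^2\le\frac{C\omega}\ell\sum_{z\in U\setminus x}H_{xz}^2\,\|g^{U\setminus x}_{zy}\|_{L^\omega}^2 .$$
Iterating until $y$ is reached produces a sum over paths. Lemma 5(d) then gives $\|g^B_{xy}\|_{L^\omega}^2\le n^{o(1)}Q(x,y)$. A variable exceeds $n^{4/\omega}$ times its $L^\omega$ norm with probability at most $n^{-4}$, which proves (7.3).

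*Step 2: hopping between hubs.* Call two hubs *near* if their distance is at most $r_0=\ell/(L\omega)$, and *far* otherwise. Apply (5.1) to the $n$ functions
$$f_x(y)=\Phi(x,y)^s\,\mathbf 1\{\operatorname{dist}(x,y)>r_0\}.$$
By (7.2), $\max f_x\le n^{-\xi s/(L\beta)+o(1)}$. By Hölder's inequality, $\sum_yf_x(y)\le n^{1-s/\beta+o(1)}\le n^{1+o(1)}t^s$. With (7.1), we obtain on $\Omega$, except with probability $1/n$,
$$\sum_{h'\in\mathcal V\text{ far from }h}\Phi(h,h')^s\le n^{-c}\quad\text{for every hub }h.\tag{7.4}$$

By Lemma 6(i), each hub has fewer than $L$ near hubs. For the same reason, a sequence of distinct hubs cannot make $L-1$ consecutive near steps.

*Step 3: fractional moments.* Let $\mathcal F$ be generated by $\tilde H$, $(\rho_x)_{x\in B}$ and $v$. We work on the $\mathcal F$-measurable event where $\Omega$, (7.3) and (7.4) hold. This event does not involve $v$. With $R=\operatorname{diag}(\rho_h)_{h\in\mathcal V}$, write
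$$H_{\mathcal V}+H_{\mathcal VB}G^0H_{B\mathcal V}=RTR .$$
Then $T$ is $\mathcal F$-measurable, and $|T_{hh'}|\le n^{o(1)}\Phi(h,h')$ for $h\neq h'$. Schur's formula gives $G(E)_{\mathcal V}=R^{-1}\tilde gR^{-1}$, where $\tilde g=(ER^{-2}-T)^{-1}$.

For $U\subset\mathcal V$, let $\tilde g^U$ be the inverse of $(ER^{-2}-T)_U$. For $h\ne h'$,
$$\tilde g^U_{hh}=\frac1{E\rho_h^{-2}-\Sigma},\qquad\tilde g^U_{hh'}=\tilde g^U_{hh}\sum_{y\in U\setminus h}T_{hy}\,\tilde g^{U\setminus h}_{yh'},$$
where neither $\Sigma$ nor $\tilde g^{U\setminus h}$ involves $\rho_h$. By Lemma 7, $|\tilde g^U_{hh}|^s$ has mean at most $C\ell$ given $\mathcal F$ and all other $\rho_x$. Iteration gives
$$\sum_{h'}\mathbb E\big[|\tilde g_{hh'}|^s\,\big|\,\mathcal F\big]\le C\ell\sum_{j\ge0}\ \sum_{\substack{h=h_0,\dots,h_j\\ \text{distinct hubs}}}\ \prod_{i=1}^jC\ell\,|T_{h_{i-1}h_i}|^s\le n^{o(1)}.\tag{7.5}$$
For the last inequality, cut each sequence into far steps and runs of near steps. By Step 2, a run has total weight $n^{o(1)}$ and a far step has total weight $n^{-c+o(1)}$. The series in the number of far steps is therefore geometric.

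*Step 4: conclusion.* Let $\psi=G(E)v/\sqrt k$. Then
$$\psi_{\mathcal V}=G(E)_{\mathcal V}\,(v_{\mathcal V}+R\tau)/\sqrt k,\qquad\tau=R^{-1}H_{\mathcal VB}G^0v_B .$$
The vector $\tau$ is $\mathcal F$-measurable. Each $\tau_h$ is a linear form in $v$ with coefficients at most $n^{o(1)}\Phi(h,y)$. Averaging over $v$ with (6.2) and (7.2),
$$\mathbb E_v\big[(|v_h|+2|\tau_h|)^s\big]\,k^{-s/2}\le n^{o(1)}t^s .$$
Combining this with (7.5) and (7.1), the expectation of $\|\psi_{\mathcal V}\|^s$ on our event is at most $n^{o(1)}\sigma n\,t^s\le n^{-c}$. Hence on $\Omega$ we have $\|(Gu)_{\mathcal V}\|\le n^{-c}$, except with probability $n^{-c}$.

Finally, $(Gu)_B=G^0u_B+G^0H_{B\mathcal V}(Gu)_{\mathcal V}$. Here $\|G^0H_{B\mathcal V}\|\le C$, and $E\|G^0u_B\|\le1+\|G^0\|\|H_Bu_B\|=1+o(1)$ on $\Omega'$. ∎

## 8 Dissolution by Tunnelling

### 8.1 Main Result

**Proposition 10.** *Let $\gamma>1/2$ and $0<a<a_*$. There is $c>0$ such that the following hold for every admissible $E$.*

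1. *For the spike, $\mathbb P(\Omega',\ \|G(E)u\|\le n^c)\le n^{-c}$ for large $n$. Here $\Omega'$ is a high-probability event that is determined by $(H,\rho,u)$ and does not depend on $E$.*
2. *For the point source, $\mathbb P(\|G(E)u\|\le n^c)\to0$.*

Throughout this section, $G=G(E)$ and
$$\psi=Gv/\sqrt k,\qquad t=p^{1/(2\gamma)}k^{-1/2},\qquad\xi=(a_*-a)/16 .$$
Thus $n^{1-a/2}\,t=n^{8\xi+o(1)}$. We first show that $|\psi_z|$ is at least about $t$ at most vertices. We then show that this is incompatible with a small $\|\psi\|$.

### 8.2 A Lower Bound on the Tunnelling Amplitude

**Lemma 11.** *Fix $\nu\in(0,1/4)$. There is a high-probability event $\Omega'$, determined by $(H,\rho,u)$ and not depending on $E$, with the following property. On $\Omega'$, except with probability $n^{-c}$, all but $2\nu n$ vertices $z$ satisfy $|\psi_z|\ge t\,n^{-3\xi}$.*

**Proof.** *Step 1: short paths.* Explore the graph from $S$ in layers. While more than $\nu n$ vertices are unexplored, a layer of size $j$ is followed by a binomial layer of mean at least $\frac\nu2\min(dj,n)$. The new layer has size at least $\frac\nu4\min(dj,n)$, except with probability $e^{-c\min(dj,n)}$. These probabilities sum to $o(1)$ because $d\to\infty$.

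So w.h.p. all but $\nu n$ vertices lie within a deterministic distance $r=(1+o(1))\log(1/p)/(\gamma\omega)$ of $S$. This value of $r$ satisfies
$$\ell^{-r/2}=p^{1/(2\gamma)}n^{o(1)},\qquad\ell^{\gamma r}=n^{o(1)}/p,\qquad C^r=n^{o(1)}.$$
Let $\Omega'$ be the intersection of this event with $\Omega$, taken with $\epsilon=a/8$, so that $\sigma=n^{-a/4}$.

For each $z$ within distance $r$ of $S$, choose a shortest path $\pi$ from some $x\in S$ to $z$, using only $(A,S)$. By Cramer's rule,
$$|G_{xz}|=|\det G_\pi|\cdot|f_\pi|,\tag{8.1}$$
where $f_\pi$ is the minor of $(G_\pi)^{-1}$ with row $z$ and column $x$ deleted. If $x=z$, then $f_\pi=1$.

*Step 2: the minor.* Let $w_1,\dots,w_j$ be the weights along $\pi$. Condition on $A$, $S$ and all other weights. By Schur's formula, $(G_\pi)^{-1}$ is a fixed matrix minus the tridiagonal matrix with zero diagonal and off-diagonal entries $w_i$. So $f_\pi$ has degree at most two in each $w_i$, and its part of total degree $j$ is exactly $\pm w_1\cdots w_j$.

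For a standard Gaussian $w$,
$$\mathbb E|c_0+c_1w+c_2w^2|^{-1/4}\le C|c_1|^{-1/4}.$$
To see this, factor the polynomial and use Cauchy–Schwarz with $\mathbb E|w-y|^{-1/2}\le C(1+|y|)^{-1/2}$ for $y\in\mathbb C$. Applying the bound to $w_j,\dots,w_1$ in turn gives $\mathbb E|f_\pi|^{-1/4}\le C^j$. Hence
$$\mathbb P(|f_\pi|\le n^{-\xi}\mid A,S)\le n^{-\xi/4+o(1)}.$$

*Step 3: the determinant.* Since $(E-y)^{-1}\ge1/(2E)$ for $y\notin\mathcal T$,
$$G\succeq\frac1{2E}I-\Theta,\qquad\Theta=\sum_{E_j\in\mathcal T}\big(1+|E-E_j|^{-1}\big)\phi_j\phi_j^T .$$
Call a vertex $y$ *bad* if $\Theta_{yy}>\ell^{-2}$. If $\pi$ has no bad vertex, then $\|\Theta_\pi\|\le(r+1)\ell^{-2}\le1/(4E)$. In that case
$$\det G_\pi\ge(4E)^{-r-1}=p^{1/(2\gamma)}n^{-o(1)}.$$

By Lemma 7, we may discard the event that $\Omega$ holds and an eigenvalue lies within $n^{-2}$ of $E$. On the rest of $\Omega$, the same lemma bounds the expectation of $\operatorname{tr}\Theta$ by $\sigma n^{1+o(1)}$. The expected number of bad vertices obeys the same bound.

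By Lemma 5(c), at most $n^{o(1)}/p$ paths of length at most $r$ pass through a given vertex. Each starts in $S$ with probability $p$, independently of $H$. So the expected number of $z$ whose path contains a bad vertex is at most $\sigma n^{1+o(1)}$.

*Step 4: conclusion.* By (8.1), the expected number of these $z$ with $|G_{xz}|<p^{1/(2\gamma)}n^{-2\xi}$ is at most $n^{1-c}$. For the point source, $\psi_z=G_{xz}$. For the spike, given $(H,S)$, $\psi_z$ is a centered Gaussian with standard deviation at least $|G_{xz}|/\sqrt k$. Each remaining $z$ therefore has $|\psi_z|<tn^{-3\xi}$ with probability at most $n^{-\xi}$. Markov's inequality completes the proof. ∎

### 8.3 Counting Resonances

Let $\mathcal N$ be the number of vertices $z$ with $|\psi_z|\ge tn^{-3\xi}$ and $\|Ge_z\|\le n^{2\xi}$.

**Lemma 12.** $\ \mathbb E\big[\mathcal N;\ \|\psi\|\le n^\xi\big]\le n^{1-\xi+o(1)}.$

**Proof.** Consider the model on $n+2$ vertices with the same entry distributions, where a point source is now uniform on $[n+2]$. Let $\psi^+=(E-H^+)^{-1}v^+/\sqrt k$.

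Call an ordered pair $(x,y)$ *special* if $x$ has exactly two neighbours and $y$ is one of them. The sum of $(\psi_x^+)^2/\|\psi^+\|^2$ over special pairs is at most $2$, with the convention $0/0=0$. By exchangeability, the pair $(x,y)=(n+1,n+2)$ satisfies
$$\mathbb E\Big[\frac{(\psi^+_x)^2}{\|\psi^+\|^2};\ (x,y)\text{ special}\Big]\le\frac2{n^2}.\tag{8.2}$$

For $z\in[n]$, let $\mathcal A_z$ be the event that $v^+_x=v^+_y=0$ and that the only new nonzero entries are $g=H^+_{zx}$ and $w=H^+_{xy}$. These events are disjoint, each makes $(x,y)$ special, and each has probability
$$(1-o(1))\,q^2(1-q)^{2n+1}\ge n^{-2-o(1)}.$$
Given $\mathcal A_z$, the system on $[n]$ has its original law, and $g,w$ are standard Gaussians independent of it and of each other. Solving $(E-H^+)\psi^+=v^+/\sqrt k$ gives
$$\psi^+_x=\frac{g\,\psi_z}{E-w^2/E-g^2G_{zz}},\qquad\psi^+_y=\frac wE\,\psi^+_x,\qquad\psi^+_{[n]}=\psi+g\,\psi^+_x\,Ge_z .$$

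Suppose that $\|\psi\|\le n^\xi$ and that $z$ is counted by $\mathcal N$. Require $g\in[n^{-\xi}/2,n^{-\xi}]$, which has probability at least $cn^{-\xi}$. Then $|g^2G_{zz}|\le1$.

Require also that the denominator of $\psi_x^+$ be at most $tn^{-4\xi}/2$ in absolute value. This holds for $w$ in an interval of length at least $ctn^{-4\xi}$ located at $E+O(1)$. The Gaussian density there is $n^{-a/2+o(1)}$.

Under these two requirements, $|\psi_x^+|\ge1$ and $\|\psi^+\|\le Cn^\xi|\psi_x^+|$. Summing over $z$, we obtain from (8.2)
$$\frac2{n^2}\ge n^{-2-o(1)}\cdot n^{-\xi}\cdot tn^{-4\xi-a/2}\cdot n^{-2\xi}\cdot\mathbb E\big[\mathcal N;\ \|\psi\|\le n^\xi\big].$$
The claim follows because $tn^{-a/2}=n^{-1+8\xi+o(1)}$. ∎

### 8.4 Proof of Proposition 10

*The spike.* Apply Lemma 11 with $\nu=1/8$. Let $D=\{z:\|Ge_z\|>n^{2\xi}\}$, which is determined by $H$.

Suppose that $|D|\le n/2$ and that the conclusion of Lemma 11 holds. Then $\mathcal N\ge n/4$. By Lemma 12, this occurs together with $\|\psi\|\le n^\xi$ with probability at most $n^{-\xi+o(1)}$.

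Suppose instead that $|D|>n/2$. Then $|D\cap S|\ge k/4$, except with probability $e^{-ck}$. Given such $(H,S)$, the vector $\psi$ is centered Gaussian with $\mathbb E\|\psi\|^2\ge n^{4\xi}/4$. Every centered Gaussian vector satisfies
$$\mathbb P(\|\psi\|^2\le y)\le\sqrt e\;\mathbb E\,e^{-\|\psi\|^2/2y}\le\sqrt e\,\big(1+\mathbb E\|\psi\|^2/y\big)^{-1/2}.$$
So in this case $\|\psi\|\le n^\xi$ has probability $O(n^{-\xi})$. Since $\|Gu\|\ge\|\psi\|/2$ except with probability $e^{-ck}$, part 1 follows.

*The point source.* Let $D'=\{z:\|Ge_z\|\le n^\xi\}$ and fix a small $\nu>0$. Then $\mathbb P(o\in D',\,|D'|<3\nu n)\le3\nu$.

Suppose that $o\in D'$, that $|D'|\ge3\nu n$, and that the conclusion of Lemma 11 holds. Then $\|\psi\|\le n^\xi$ and $\mathcal N\ge\nu n$, which has probability $o(1)$ by Lemma 12. Letting $\nu\to0$ gives $\mathbb P(o\in D')\to0$. ∎

## 9 Proofs of the Main Results

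**Proof of Theorem 1.** *Dissolution.* Lemma 4 covers $a<\kappa$. If $\kappa\le a<a_*$, then $\gamma>1/2$. Apply Lemma 8 and Proposition 10 to $Z=\{E:\|G(E)u\|\le n^c\}$. The atoms in $Z\cup\operatorname{spec}H$ have total mass $o_P(1)$. By (6.1), every other atom has mass at most $n^{-2c}/\lambda^2$.

*Survival.* Let $a>a_*$. Apply Lemma 8 and Proposition 9 to $Z=\{E:\lambda_0\|G(E)u\|>1.3\}$. By (6.1), w.h.p. every atom outside $Z\cup\operatorname{spec}H$ has mass above $1/2$. So there is only one such atom, and its mass is $1-o_P(1)$.

*The index.* By (2.1), this atom lies at $(1+o_P(1))\sqrt{a\ell}$. By interlacing, $M$ has at most $|\mathcal V|+1$ eigenvalues above $\|H_B\|$. Hence $j_*\le|\mathcal V|+1$ w.h.p., where $\mathbb E[\mathbf 1_\Omega|\mathcal V|]\le n^{1-a/2+2\epsilon}$ and $\epsilon$ is arbitrarily small. Since $M\succeq H$, (4.1) gives the matching lower bound when $a<2$.

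*The top eigenvector.* If $a>2$, then $\mathcal V$ is empty w.h.p. for small $\epsilon$, so $j_*=1$. If $a<2$, then (4.1) puts the top eigenvalue at least $c\sqrt\ell$ above $\lambda$, and (2.1) applies. ∎

**Proof of Theorem 2.** By symmetry, $\|G(E)e_1\|$ and $\|G(E)e_o\|$ have the same law. Part 2 is Proposition 10(2), since $0<a<a_0$ forces $\gamma>1/2$. In part 1, the upper bound is Proposition 9. The lower bound follows from $\|G(E)e_1\|\,\|(E-H)e_1\|\ge1$ and $\|He_1\|=o_P(E)$. ∎

**Proof of Corollary 3.** Suppose that the claim fails for a sequence $\theta_i\to\infty$, in each case for infinitely many $n$. Choose failing values $n_i$ so large that $\log\theta_i=o(\log\log n_i)$. Along this sequence, Assumptions 1–3 hold with $\gamma=1$, so $a_*=1<a$. This contradicts Theorem 1(2). ∎

## A Appendix: The Norm of the Light Part

The following bound is of the type proved by Seginer [Seg00] for i.i.d. entries.

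**Lemma 13.** *Let $H'$ be symmetric with zero diagonal, fixed absolute values and independent uniform signs. Suppose that its support satisfies Lemma 5(b) and that its rows have squared norm at most $\alpha$. Then $\mathbb P(\|H'\|>45\sqrt\alpha)\le2/n$.*

**Proof.** Let $m=\lceil\ell\rceil$. Then $\mathbb E\operatorname{tr}H'^{2m}$ is the sum of $\prod|H'_e|$ over closed walks of length $2m$ that use each edge an even number of times. The first-entry edges of such a walk form a rooted tree $T$ with at most $m$ edges. For $e\in T$, let $c(e)$ be the number of children of its upper endpoint. On the vertex set of $T$, define the symmetric matrix
$$K_T(e)=|H'_e|+\mathbf 1_{e\in T}\sqrt{\alpha/c(e)} .$$
Each tree edge is used at least twice. So the walks with tree $T$ contribute at most
$$\|K_T\|^{2m}\prod_{e\in T}\frac{c(e)\,H_e'^2}{\alpha}.$$

By Lemma 5(b) and Hall's theorem, the edges spanned by the vertices of $T$ can be oriented with out-degree at most two. The first part of $K_T$ is thus $N+N^T$, where $N$ has at most two nonzero entries per row and squared column norms at most $\alpha$. Cauchy–Schwarz gives $\|N\|\le\sqrt{2\alpha}$. Orienting $T$ toward its root bounds the second part by $2\sqrt\alpha$ in the same way. Hence $\|K_T\|\le5\sqrt\alpha$.

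Fix the root and the sequence $(c_i)$ of child counts in breadth-first order. There are at most $2\cdot4^mn$ choices. The sum of $\prod H_e'^2/\alpha$ over sets of $c_i$ neighbours of a vertex is at most $1/c_i!$. So the products above sum to at most $\prod_ic_i^{c_i}/c_i!\le e^m$. Therefore $\mathbb E\operatorname{tr}H'^{2m}\le2n(100e\alpha)^m$. Markov's inequality concludes the proof, since $100e^3<45^2$. ∎

## References

[ADK23] J. Alt, R. Ducatez, A. Knowles. Localized phase for the Erdős–Rényi graph. arXiv:2305.16294.

[AM93] M. Aizenman, S. Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157, 1993.

[ASV25] U. Adomaityte, G. Sicuro, P. Vivo. Sparse corruption in low-rank matrix inference: the PCA benchmark. arXiv:2511.11927.

[ASW15] M. Aizenman, M. Shamis, S. Warzel. Resonances and partial delocalization on the complete graph. *Ann. Henri Poincaré* 16, 2015.

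[AW13] M. Aizenman, S. Warzel. Resonant delocalization for random Schrödinger operators on tree graphs. *J. Eur. Math. Soc.* 15, 2013.

[BBP05] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[DFW26a] I. Dumitriu, JD Flynn, Z. Wang. BBP phase transition for a doubly sparse deformed model. arXiv:2603.04832.

[DFW26b] I. Dumitriu, JD Flynn, Z. Wang. Distinguishability and recovery for a doubly sparse spiked Wigner model. arXiv:2610.23033.

[GN22] S. Ganguly, K. Nam. Large deviations for the largest eigenvalue of Gaussian networks with constant average degree. *Probab. Theory Related Fields* 184, 2022.

[KN03] F. Klopp, S. Nakamura. A note on Anderson localization for the random hopping model. *J. Math. Phys.* 44, 2003.

[LL26] S. Liu, P. Lopatto. Mobility edge for the Anderson model on random regular graphs. arXiv:2603.14230.

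[Seg00] Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.* 9, 2000.

[SW86] B. Simon, T. Wolff. Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians. *Comm. Pure Appl. Math.* 39, 1986.

[Tar21] M. Tarzia. Fully localized and partially delocalized states in the tails of Erdös–Rényi graphs in the critical regime. arXiv:2112.11560.

[Weg81] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B* 44, 1981.
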